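\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\Var}{\operatorname{Var}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}

\title{Kendall-based independence testing with missing data:\\ a short proof of the high-dimensional limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
In this paper, we give a short proof of a theorem of Cupari\'c, Milo\v{s}evi\'c and Radojevi\'c: their Kendall-based statistic for testing independence from incomplete data is asymptotically normal under the null hypothesis, whatever the relative growth of the sample size and the dimension. The original proof verifies the conditions of a martingale central limit theorem. We obtain all moments of the statistic from a single counting lemma, with no martingale and no exact variance formula. The argument also shows that every standardized moment is within $O(1/n+1/d)$ of the corresponding normal moment.

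\medskip
\noindent\textbf{Keywords:} high-dimensional data, missing values, independence testing, Kendall coefficient, method of moments
\end{abstract}

\section{Introduction}

When the number of variables $d$ is large relative to the sample size $n$, a test needs a null approximation that holds as both tend to infinity. Such data are also often incomplete. For large $d$, even a low rate of missing entries leaves almost no observation intact, so the test has to make use of partially observed vectors.

The setting is the following. Let $\mathbf X=(X_1,\dots,X_d)$ be a random vector with continuous marginal distributions. The null hypothesis is
\[
H_0:\ X_1,\dots,X_d\ \text{are mutually independent}.
\]
The response indicator vector $\mathbf R\in\{0,1\}^d$ has its $k$th component equal to $1$ when $X_k$ is observed. The data are \emph{missing completely at random} (MCAR) if $\mathbf R$ is independent of $\mathbf X$.

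For complete Gaussian data, $H_0$ can be tested with the sum of squared Pearson correlations (see \cite{schott}). Rank-based analogues, including the sum of squared Kendall coefficients and its unbiased $U$-statistic version, are studied in \cite{leung} (see also \cite{mao}). In both \cite{schott} and \cite{leung}, the normal limit comes from a martingale central limit theorem.

Cupari\'c, Milo\v{s}evi\'c and Radojevi\'c \cite{cmr} adapted the $U$-statistic to MCAR data and proved that it remains asymptotically normal \cite[Theorem~2.1]{cmr}. Theirs is the only proof of this result that we know of. They write the statistic as a sum of martingale differences and apply McLeish's theorem \cite{mcleish}. This requires a Lyapunov condition and the convergence of the sum of squared differences. To obtain the latter, they classify products of four pairwise statistics and estimate repeated pairs, four-cycles and triangles separately. The order of the normalization is taken from an exact variance formula.

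Here we replace these steps with one counting lemma and a crude lower bound on the variance. The main observation is that a comparison of two observations always involves two variables, and for a product to have nonzero mean the comparison must be matched in both. If a pair of variables occurs only once in the product, its comparisons need two different partners, which saves a factor of $n$. This disposes of cycles of all lengths at once, so that an arbitrary moment is no harder to find than the fourth.

The framework of the argument is classical. Moment proofs of normal limits for triangular arrays of $U$-statistics go back at least to \cite{jj}. The reduction to terms that coincide in disjoint pairs is familiar from centered subgraph counts (see e.g.\ \cite{kaur}), and cumulants are applied to Spearman's rank correlation matrix in \cite{bao}. Bounding moments of $U$-statistics by counting distinct indices is also standard \cite[Section~5.2.2]{serfling}. In particular, the count by connected groups behind Lemma~\ref{lem:count}(ii) is used in \cite{cmr} for the fourth moment of a single pairwise statistic. Our contribution is the refinement in Lemma~\ref{lem:count}(iii) and the resulting direct proof.

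Section~\ref{sec:stat} recalls the statistic and states the theorem, and Section~\ref{sec:conclusion} comments on the assumptions. The complete proof is in the Appendix. Its only external ingredient is the method of moments.

\section{Test statistic}\label{sec:stat}

\subsection{Pairwise approach}

Let $(\mathbf X_i,\mathbf R_i)$, $i=1,\dots,n$, be independent copies of $(\mathbf X,\mathbf R)$, with components $X_{ik}$ and $R_{ik}$, and let $q_k=P(R_{ik}=1)$ be the completeness probabilities. Write $(n)_a=n(n-1)\cdots(n-a+1)$ and
\[
f_k(i,j)=\sgn(X_{ik}-X_{jk})R_{ik}R_{jk}.
\]
The statistic proposed in \cite{cmr} is
\[
\widehat T_{nd}=\sum_{1\le k\ne l\le d}U_{kl},
\qquad
U_{kl}=\frac1{(n)_4}\sum_{\substack{i_1,i_2,i_3,i_4\\ \text{distinct}}}
f_k(i_1,i_2)f_l(i_1,i_2)f_k(i_3,i_4)f_l(i_3,i_4).
\]

\subsection{Asymptotic properties}

The last assertion of the following theorem is \cite[Theorem~2.1]{cmr}. No relation between $n$ and $d$ is imposed, and the marginal distributions and the $q_k$ may change with $n$ and $d$.

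\begin{theorem}\label{thm}
Suppose that $H_0$ holds, the data are MCAR, the components of $\mathbf R$ are mutually independent, and $q_k\ge q_{\min}$ for all $k$, where $q_{\min}>0$ is fixed. Let $Z\sim N(0,1)$. For every integer $r\ge1$ there is a constant $C$, depending only on $r$ and $q_{\min}$, such that
\begin{equation}\label{eq:moments}
\Biggl|\,E\Biggl(\frac{\widehat T_{nd}}{\sqrt{\Var(\widehat T_{nd})}}\Biggr)^{r}-EZ^r\Biggr|
\le C\Bigl(\frac1n+\frac1d\Bigr),\qquad n\ge6,\ d\ge2.
\end{equation}
Consequently, $\widehat T_{nd}\big/\sqrt{\Var(\widehat T_{nd})}\xrightarrow{D}N(0,1)$ as $n,d\to\infty$.
\end{theorem}

For the estimation of the variance, and for simulations of the size and power of the resulting test, we refer to \cite{cmr}.

\section{Conclusion}\label{sec:conclusion}

The null limit of $\widehat T_{nd}$ follows from counting how many observations and variables a nonzero term in a moment can involve. The proof also shows what each assumption is for. The count uses only that the entries $(X_{ik},R_{ik})$ are independent and that the $f_k(i,j)$ are bounded and centered. The form of Kendall's kernel, the continuity of the marginals and the condition $q_k\ge q_{\min}$ are needed only to bound the variance from below.

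\section*{Appendix: Proof of Theorem \ref{thm}}

Arrange the data in an $n\times d$ table, with $(X_{ik},R_{ik})$ in the cell in row $i$ and column $k$. By assumption, all $2nd$ variables in the table are independent. A \emph{comparison} is an ordered pair $e=(i,j)$ of distinct rows. The factor $f_k(e)$ depends only on the cells $(i,k)$ and $(j,k)$, and $|f_k(e)|\le1$. It has mean zero, since exchanging these two identically distributed cells changes its sign. Hence \emph{a product of such factors has mean zero if one factor shares no cell with any other}.

For an unordered pair of distinct columns $p=\{k,l\}$, write $U_p=U_{kl}=U_{lk}$, and put
\[
T=\sum_pU_p=\tfrac12\widehat T_{nd},\qquad \sigma^2=\Var(T).
\]
For a list $\mathbf p=(p_1,\dots,p_r)$ of column pairs, with repetitions allowed, the definition of $U_p$ gives
\begin{equation}\label{eq:expand}
\mu(\mathbf p):=E(U_{p_1}\cdots U_{p_r})
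=\frac1{(n)_4^{\,r}}\sum E\prod_{s=1}^r\prod_{k\in p_s}f_k(e_s)f_k(e_s').
\end{equation}
The sum is over all comparisons $e_1,e_1',\dots,e_r,e_r'$ such that $e_s$ and $e_s'$ have no common row, for each $s$.

Throughout, $n\ge6$, $d\ge2$, and the constants in $O(\cdot)$ depend only on $r$. For both rows and columns we use the fact that at most $v^LN^v$ sequences in $\{1,\dots,N\}^L$ take $v$ or fewer distinct values.

\begin{lemma}\label{lem:count}
For every list $\mathbf p=(p_1,\dots,p_r)$,
\begin{itemize}
\item[(i)] $\mu(\mathbf p)=0$ if some column belongs to $p_s$ for exactly one $s$;
\item[(ii)] $\mu(\mathbf p)=O(n^{-r})$;
\item[(iii)] $\mu(\mathbf p)=O(n^{-r-1})$ if some column pair occurs exactly once in the list.
\end{itemize}
\end{lemma}

\begin{proof}
In a nonzero summand of \eqref{eq:expand}, every factor shares a cell with another one. Since $e_s$ and $e_s'$ have no common row, this means that
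\begin{equation}\label{eq:match}
\begin{gathered}
\text{for every $s$ and every $k\in p_s$, each of $e_s,e_s'$ shares a row}\\
\text{with $e_t$ or $e_t'$ for some $t\ne s$ such that $k\in p_t$.}
\end{gathered}
\end{equation}
This proves (i).

Regard the $2r$ comparisons of a nonzero summand as $2r$ distinct vertices, and join two of them if they share a row. A connected component with $a$ vertices covers at most $a+1$ rows, because its vertices can be ordered so that each one after the first brings at most one new row. If there are $c$ components, the summand therefore involves at most $2r+c$ rows.

By \eqref{eq:match}, each component has at least two vertices, so $c\le r$. If $p_s=\{k,l\}$ occurs only once, then no $p_t$ with $t\ne s$ contains both $k$ and $l$. Applying \eqref{eq:match} to $k$ and to $l$ thus gives two different neighbors of $e_s$. Its component then has at least three vertices, so $c\le r-1$.

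Hence there are $O(n^{3r})$ nonzero summands in general, and $O(n^{3r-1})$ in case (iii). Each has absolute value at most $1$, and $(n)_4^{-r}=O(n^{-4r})$. This proves (ii) and (iii).
\end{proof}

\begin{lemma}\label{lem:var}
We have $\sigma^2=\sum_pEU_p^2\ge c_0\,d^2/n^2$, where $c_0>0$ depends only on $q_{\min}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:count}(i), the $U_p$ are centered and uncorrelated, which gives the equality. Expand $EU_{kl}^2$ by \eqref{eq:expand}. In a summand that involves $v$ rows, column $k$ contributes
\[
E\bigl[f_k(e_1)f_k(e_1')f_k(e_2)f_k(e_2')\bigr]=q_k^v\gamma,
\]
where $\gamma$ is the mean of the product of the four signs. The number $\gamma$ is the same for column $l$, because in each column all orderings of the $n$ values are equally likely. So the summand equals $(q_kq_l)^v\gamma^2\ge0$.

Keep only the $(n)_6$ summands with $e_1=(i_1,i_2)$, $e_2=(i_1,i_3)$, $e_1'=(i_4,i_5)$ and $e_2'=(i_4,i_6)$, where $i_1,\dots,i_6$ are distinct. The product $\sgn(X_{1k}-X_{2k})\sgn(X_{1k}-X_{3k})$ is $-1$ if $X_{1k}$ is the middle one of the three values and $1$ otherwise, so its mean is $1/3$. Thus $\gamma=1/9$ in these summands, and
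\[
EU_{kl}^2\ge\frac{q_{\min}^{12}}{81}\,\frac{(n)_6}{(n)_4^{\,2}}\ge\frac{q_{\min}^{12}}{81\cdot6^6\,n^2}.
\]
It remains to sum over the $\binom d2\ge d^2/4$ column pairs.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm}]
We have $ET^r=\sum_{\mathbf p}\mu(\mathbf p)$, where the sum is over all lists of length $r$. By Lemma~\ref{lem:count}(i), we need only the lists in which every column that appears does so at least twice. Such a list involves at most $r$ columns, and there are three cases.
\begin{itemize}
\item[(a)] \emph{Fewer than $r$ columns.} There are $O(d^{r-1})$ such lists. By Lemma~\ref{lem:count}(ii), they contribute $O(d^{r-1}n^{-r})$.
\item[(b)] \emph{Exactly $r$ columns, and some pair occurs only once.} There are $O(d^r)$ such lists. By Lemma~\ref{lem:count}(iii), they contribute $O(d^rn^{-r-1})$.
\item[(c)] \emph{Exactly $r$ columns, and every pair is repeated.} Each of the $r$ columns appears exactly twice, so the list consists of $r/2$ disjoint pairs, each occurring twice.
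\end{itemize}

For odd $r$, case (c) is empty and $EZ^r=0$. For $r=2m$, a list in case (c) is specified by splitting its $2m$ positions into $m$ blocks of size two, which can be done in $(2m-1)!!=EZ^r$ ways, and assigning disjoint column pairs to the blocks. The $U_p$ of disjoint pairs are independent, so case (c) contributes
\[
EZ^r\sum_{p_1,\dots,p_m\ \text{disjoint}}EU_{p_1}^2\cdots EU_{p_m}^2
=EZ^r\,\sigma^r+O(d^{r-1}n^{-r}).
\]
Indeed, without the disjointness restriction the sum is $\sigma^{2m}$. The omitted terms involve at most $r-1$ columns, so there are $O(d^{r-1})$ of them, and each is $O(n^{-r})$ because $EU_p^2=O(n^{-2})$ by Lemma~\ref{lem:count}(ii).

Altogether, for every $r\ge1$,
\[
ET^r=EZ^r\,\sigma^r+O\biggl(\frac{d^r}{n^r}\Bigl(\frac1n+\frac1d\Bigr)\biggr).
\]
Dividing by $\sigma^r$ and using Lemma~\ref{lem:var} gives \eqref{eq:moments}.

Finally, the method of moments states that if $EW_j^r\to EZ^r$ for every integer $r\ge1$, then $W_j\xrightarrow{D}N(0,1)$ \cite[Theorem~30.2 and Example~30.1]{billingsley}. By \eqref{eq:moments}, this applies to $T/\sigma$ along any sequence with $n,d\to\infty$.
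\end{proof}

\end{document}
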